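# Analysis and Optimization of a Class-based Storage System with Shared Space: A Fifth-Root Law for the Number of Classes

Claude

*Autonomous unpublished manuscript*

We study class-based unit load storage without the constant-space assumption. The stocks of the $n$ products are independent and uniformly distributed, and each zone is sized for a fixed overflow probability. The classes and their number are chosen to minimize the expected single command travel time. For arbitrary polynomially bounded integer data, we prove that every layout can be coarsened to $O(n^{1/5}\log^{6/5}n)$ classes with no increase in travel time or space. The exponent $1/5$ is best possible. For systems with regular limiting profiles, every optimal layout has $\Theta(n^{1/5})$ classes and exceeds the travel time of perfect space sharing by $\Theta(n^{-2/5})$. If, in addition, products of nearly equal PAI (product activity index) have lot sizes within a factor of four, we determine both asymptotic constants, and layouts based on the PAI ordering asymptotically attain the optimal excess. A counterexample shows that, without a restriction on lot sizes, their excess can be an arbitrarily large multiple of the optimal one.

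**Keywords:** class-based storage layout, unit load system, space sharing, number of classes, AS/RS

## 1. Introduction

A class-based storage policy divides the products into classes, gives each class a zone, and stores unit loads at random within each zone. Many classes keep fast movers near the pick-up/deposit station. Few classes let products share space, so that the occupied rack is smaller. As Yang (2003) recalls, Tompkins and White (1984) held that both benefits can be obtained together, and recommended three to five classes.

Most analytical work omits the second effect. Hausman et al. (1976) and Rosenblatt and Eynan (1989) studied class boundaries when the total space does not depend on the classes. Yang (2003) called this the constant-space assumption and adopted it for tractability. He showed that the PAI ordering is optimal for two classes in three special cases but not in general. Yang and Kim (2004) treated three classes on a linear rack. Under this assumption one class per product is always optimal, so the recommendation cannot arise as an optimum.

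Muppani and Adil (2006) allowed space sharing, observed that ranked classes may then be inferior, and gave a dynamic program and a heuristic. Yu et al. (2015) found numerically that a small number of classes is commonly optimal; see also Guo et al. (2016). To our knowledge, no growth rate for the optimal number of classes has been proved.

In this paper, we determine that rate when stocks are independent and uniform and zones are sized by a service level. Two known effects suggest the answer. Using $K$ classes in place of a full ranking costs order $K^{-2}$, as in priority service and coarse matching (Wilson, 1989; Shao, 2016). Splitting the stock into $K$ pools costs order $\sqrt{K/n}$, by the square-root effect of Eppen (1979). These balance at $K=n^{1/5}$. A proof must also handle classes that ignore the ranking, very unequal lots, and irregular racks. We borrow the idea of a local class width from quantization theory (Gray and Neuhoff, 1998) and the use of potentials from transportation duality.

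In section 2, we define the problem. In section 3, we bound the number of classes in every instance, both for our model and for that of Yu et al. (2015). In section 4, we find exact asymptotics, over all partitions, for regular systems with locally comparable lots. In section 5, we give a counterexample for widely differing lots. In section 6, we give a performance bound and an example. The main symbols are listed in Table 1, and a superscript $*$ denotes optimality.

**Table 1.** Notation

| Notation | Meaning |
|---|---|
| $r_i,\ d_i$ | lot size and demand share of product $i$; both positive, $\sum_i d_i=1$ |
| $\mathrm{PAI}_i$ | $d_i/r_i$, product activity index |
| $\mu(C),\ \sigma(C)^2$ | $\sum_{i\in C}r_i/2$ and $\sum_{i\in C}r_i^2/12$ |
| $f(C),\ s(C)$ | space of class $C$, and its reserve $f(C)-\mu(C)$ |
| $\delta,\ z$ | overflow probability, and standard normal $(1-\delta)$-quantile |
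| $R_k,\ D_k,\ g_k$ | space, demand share, and activity index $D_k/R_k$ of class $k$ |
| $t(x)$ | single command travel time to position $x$ |
| $Z(P)$ | expected single command travel time of layout $P$ |

## 2. Class-Based Storage Problem with Shared Space

Product $i$ arrives in lots of size $r_i$ and is withdrawn at a constant rate. Its stock at a random time is therefore uniform on $[0,r_i]$. We assume that these stocks are independent.

Fix $0<\delta<1/2$. The space $f(C)$ of a class $C$ is the $(1-\delta)$-quantile of its aggregate stock. This is the usual service-level approach to storage capacity (see Lee and Elsayed, 2005). The limiting case $\delta=0$ is the constant-space assumption. We treat space as divisible and do not charge for overflow.

Positions are ordered so that $t\ge0$ is nondecreasing. For a rack of $R\ge\sum_i r_i$ locations with times $t_1\le\dots\le t_R$, we put $t(x)=t_{\lceil x\rceil}$. A *layout* is an ordered partition $P=(C_1,\dots,C_K)$ of the products. Let $R_k=f(C_k)$ and $x_k=R_1+\dots+R_k$. Our problem is as follows.

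**PTS:** Choose $K$ and $P$ to minimize
$$Z(P)=\sum_{k=1}^K\frac{D_k}{R_k}\int_{x_{k-1}}^{x_k}t(x)\,dx .$$

Index the products in PAI-nonincreasing order. A *PAI layout* is one whose classes are successive blocks of this order.

We use two published facts.

- If $U$ is uniform on an origin-symmetric convex body, the $(1-\delta)$-quantile of $\langle a,U\rangle$ is a norm of $a$ (Meyer and Reisner, 1991; see also Bobkov, 2010).
- A log-concave density on the line with variance $\sigma^2$ is at most $1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5).

Recall also that a sum of independent uniform variables has a log-concave density and survival function.

**Property 1.**

(i) The reserve $s$ is nondecreasing under inclusion, and $(\frac12-\delta)\sigma\le s\le\min(\mu,\sigma/\sqrt\delta)$.

(ii) $s(C)/\sigma(C)\to z$ as $\max_{i\in C}r_i/\sigma(C)\to0$.

(iii) For disjoint classes $C,C'$, with $c_\delta=\delta(1-2\delta)^2/8$,
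$$f(C)+f(C')-f(C\cup C')\ge c_\delta\min(\sigma(C),\sigma(C')).$$

**Proof:** Write $\|\cdot\|$ for the quantile norm on linear combinations of the centered stocks. It is invariant under sign changes of the coefficients, so $s$ is monotone. The bounds in (i) follow from the density bound, the range of the stock, and Chebyshev's inequality. Part (ii) is the central limit theorem.

For (iii), let $X,Y$ be the centered stocks of the two classes, with $\sigma_Y\le\sigma_X$. The hazard rate $\theta$ of $X$ at $\|X\|$ satisfies $0<\theta\le1/(\delta\sigma_Y)$. Log-concavity gives $\Pr(X>\|X\|+u)\le\delta e^{-\theta u}$ for all real $u$. Since $\sinh(u)/u\le e^{u^2/6}$,
$$\Pr(X+\eta Y>\|X\|+u)\le\delta e^{-\theta u}\,\mathbb E e^{\theta\eta Y}\le\delta e^{-\theta u+\theta^2\eta^2\sigma_Y^2/2}.$$
Hence $\|X+\eta Y\|\le\|X\|+\eta^2\sigma_Y/(2\delta)$. For $0<\eta<1$, the triangle inequality and (i) give
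$$\|X+Y\|\le\|X\|+\|Y\|-\eta(\tfrac12-\delta)\sigma_Y+\frac{\eta^2\sigma_Y}{2\delta}.$$
Take $\eta=\delta(\frac12-\delta)$. ∎

Let $g(x)=g_k$ on zone $k$ and $g=0$ beyond $x_K$. Put $G(x)=\int_x^\infty g$. Then
$$Z(P)=t(0+)+\int_{(0,\infty)}G\,dt. \tag{1}$$
Arranging the zones so that $g_1\ge\dots\ge g_K$ minimizes $G$ pointwise, and so does not increase $Z$. We call such a layout *sorted*. Put $\underline R_k=\min(R_k,R_{k+1})$ and $\Delta_b(x)=G(x)-G(x+b)$.

**Property 2.** Let $P'$ arise from a sorted layout $P$ by merging classes $k$ and $k+1$. If the merger saves space at least $b$, where $0<b\le\underline R_k$, then
$$Z(P')-Z(P)\le(g_k-g_{k+1})\underline R_k\int_{(x_{k-1},\,x_{k+1}-b]}dt-\int_{(x_{k+1}-b,\,\infty)}\Delta_b\,dt. \tag{2}$$

**Proof:** A larger saving only moves loads closer, so we may suppose that the saving is $b$. The new tail function equals $G(x)$ up to $x_{k-1}$ and equals $G(x+b)$ beyond $x_{k+1}-b$. In between, it lies below the chord of $G$ over $[x_{k-1},x_{k+1}]$. This chord exceeds $G$ by at most $(g_k-g_{k+1})R_kR_{k+1}/(R_k+R_{k+1})$. Apply (1). ∎

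## 3. Number of Classes in an Arbitrary System

### 3.1 An upper bound

In this section, $f$ may be any space function such that $\mu\le f\le2\mu$ and, for disjoint classes,
$$f(C)+f(C')-f(C\cup C')\ge c_0\,|C\cup C'|^{-\beta}\min(f(C),f(C')), \tag{3}$$
where $0<\beta,c_0\le1$. There are two examples.

(a) PTS satisfies (3) with $\beta=1/2$ and $c_0=c_\delta/\sqrt{12}$. This follows from Property 1 and $\sigma(C)\ge f(C)/\sqrt{12|C|}$.

(b) Yu et al. (2015) use $f(C)=(1+|C|^{-\beta})\mu(C)$, with a fitted $\beta$ of about $0.22$. The saving on the class with fewer products gives (3) with $c_0=(2^\beta-1)/2$.

Consider any rack $t_1\le\dots\le t_R$ with $t_1<t_R$. Let $H$ be the largest of
$$n,\qquad\frac{\max r_i}{\min r_i},\qquad\frac{\max\mathrm{PAI}_i}{\min\mathrm{PAI}_i},\qquad\frac{t_R-t_1}{\text{least positive }t_{j+1}-t_j},$$
and let $L=\log_2(2H)$. If lot sizes, demand rates and travel times are polynomially bounded integers, then $L=O(\log n)$.

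**Theorem 3.** For any such $f$, every layout can be transformed, by reordering zones and merging classes, into a layout with no greater travel time, no greater space, and
$$K\le20L^2+\left(48L^3n^\beta/c_0\right)^{1/(2+\beta)}.$$
In particular, if $L=O(\log n)$, then PTS has an optimal layout with $O(n^{1/5}\log^{6/5}n)$ classes, and model (b) with $\beta=0.22$ has one with $O(n^{1/10})$ classes.

**Proof:** Sort the layout, merge two neighbors if this does not increase $Z$, and repeat. We reach a sorted layout in which every merger of neighbors strictly increases $Z$.

For $k<K$, let $N_k=|C_k|+|C_{k+1}|$. Let $b_k$ be the largest number $2^j$, $j\in\mathbb Z$, not exceeding $c_0N_k^{-\beta}\underline R_k$. Put
$$a_k=g_k/g_{k+1}-1,\qquad\theta_k=b_k/\underline R_k\ge\tfrac12c_0N_k^{-\beta}.$$
Every $g_k$ lies between $\min\mathrm{PAI}_i$ and $2\max\mathrm{PAI}_i$. Therefore
$$\sum_k\log_2(1+a_k)\le L. \tag{4}$$

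Define the nonincreasing function $\Psi_b(x)=\int_{(x,\infty)}\Delta_b\,dt$. With $b=b_k$, we have $\Delta_b\ge bg_{k+1}$ on $(x_{k-1},x_{k+1}-b]$. Hence (2) gives
$$0<\frac{a_k}{\theta_k}\bigl(\Psi_b(x_{k-1})-\Psi_b(x_{k+1}-b)\bigr)-\Psi_b(x_{k+1}-b).$$
It follows that $a_k>0$, that $t$ has a jump in this interval, and that
$$\Psi_b(x_{k-1})\ge(1+\theta_k/a_k)\,\Psi_b(x_{k+1}). \tag{5}$$
The jump gives
$$\Psi_b(x_{k-1})\ge bg_K(t_R-t_1)/H\ge\Psi_b(0)/(2H^2). \tag{6}$$

The numbers $N_k^{-\beta}\underline R_k$ differ by a factor of at most $2H^3$, so $b_k$ takes at most $3L$ values. Group the indices by the value of $b_k$ and the parity of $k$. There are at most $6L$ groups.

Set aside the last index of each group. Chain (5) over the other indices of the group, and apply (6) at the last one. The product of the factors $1+\theta_k/a_k$ is then at most $2H^2$. Thus, over all indices not set aside,
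$$\sum_k\log_2(1+\theta_k/a_k)\le12L^2. \tag{7}$$

Among these indices, at most $L$ have $a_k>1$, and at most $12L^2$ have $\theta_k/a_k>1$. Let $\mathcal I$ contain the rest. Since $\log_2(1+x)\ge x$ on $[0,1]$, (4) and (7) yield
$$\sum_{\mathcal I}a_k\le L,\qquad\sum_{\mathcal I}\theta_k/a_k\le12L^2.$$
Also $\sum_{\mathcal I}N_k\le2n$. Every index satisfies $1\le(2/c_0)\,a_k\,(\theta_k/a_k)\,N_k^\beta$. Take $(2+\beta)$-th roots, sum, and apply Hölder's inequality:
$$|\mathcal I|^{2+\beta}\le(2/c_0)\cdot12L^3(2n)^\beta.$$
Finally, $K\le1+7L+12L^2+|\mathcal I|$. ∎

### 3.2 Sharpness of the exponent

**Proposition 4.** In each of models (a) and (b), there are instances with polynomially bounded integer data in which every optimal layout has $\Omega(n^{\beta/(2+\beta)})$ classes.

**Proof:** Take $r_i=2n$, $d_i\propto n+1-i$, $R=2n^2$ and $t_j=j$. Divide positions and times by $n^2$, so that $0\le t(x)-x\le n^{-2}$. Let $Z'=\sum_i d_i(i-\frac12)/n$.

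Consider a layout with class cardinalities $n_1,\dots,n_K$. Shrinking each zone to its mean stock does not increase $Z$. Neither does then reassigning the products in PAI order. Hence
$$Z(P)-Z'\ge\sum_k\frac{n_k^3-n_k}{6n^2(n+1)}\ge\frac1{12K^2}-\frac1{n^2}.$$

For equal lots, both models have $f(C)\le(1+O(|C|^{-\beta}))\mu(C)$. A PAI layout with $K$ nearly equal classes therefore has $Z-Z'=O(K^{-2}+(K/n)^\beta)$. Taking $K=\lceil n^{\beta/(2+\beta)}\rceil$ gives $Z(P^*)-Z'=O(n^{-2\beta/(2+\beta)})$. Compare the two bounds. ∎

## 4. Solvable Case: Large Regular Systems

### 4.1 Assumptions and result

We return to PTS and consider a sequence of instances with $n\to\infty$. Put $h=n^{-1/5}$, and choose the unit of space so that $\sum_i r_i/2=1$.

Tile $[0,1]$ by intervals $I_1,\dots,I_n$ of lengths $r_i/2$, in PAI order. On $I_i$ define
$$p_n=2d_i/r_i,\qquad w_n=nr_i/6.$$
A class whose intervals have union $E$ has demand $\int_Ep_n$ and variance $n^{-1}\int_Ew_n$. Put
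$$Z_0=\int_0^1p_n(x)\,t(x)\,dx.$$
This is the travel time of perfect space sharing, in which all products are ranked and each occupies only its mean stock. We call $Z(P)-Z_0$ the *excess* of $P$.

We write $\lesssim$ for inequality up to a constant independent of $n$, and $\asymp$ when this holds in both directions. We assume the following.

- **(A1)** The function $t$ is fixed, continuous on $[0,2]$ and $C^1$ on $(0,2]$, with $1\lesssim t'(x)\lesssim x^{\alpha-1}$.
- **(A2)** $1\lesssim p_n(x)\lesssim x^{-\gamma}$. For some $p\in C^1(0,1)$ with $p'<0$, we have $p_n-p=o(h)$ uniformly on compact subsets of $(0,1)$.
- **(A3)** $1\lesssim w_n(x)\lesssim x^{\nu-1}$. For some continuous $w$, we have $\int_x^y(w_n-w)=o(h)$ uniformly for $x,y$ in compact subsets of $(0,1)$.

The exponents must satisfy
$$0<\alpha<\gamma<1,\qquad0<\nu\le\tfrac34,\qquad\omega:=\alpha-\gamma+\tfrac{1+2\nu}5>0.$$
They allow for skewed demand curves. Bounded profiles with $t(x)=x$ or $t(x)=\sqrt x$ are covered by $\alpha=\nu=1/2$, $\gamma=3/5$.

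One part of the result also needs the following condition on lot sizes.

- **(A4)** Every point of $(0,1)$ has a neighborhood on which $\sup w_n\le4\inf w_n$ for all large $n$.

Define
$$Q=-p't',\qquad\lambda(y)=\int_y^1p\,t',\qquad\ell=\left(\frac{3z\lambda\sqrt w}{Q}\right)^{2/5},$$
$$\kappa=\int_0^1\frac{dy}{\ell(y)},\qquad\Lambda=\frac5{12}\int_0^1Q\,\ell^2\,dy.$$
Here $\lambda(y)$ is the marginal cost of reserve space at position $y$, and $h\ell(y)$ will be the optimal class width there.

**Theorem 5.** Assume (A1)–(A3). Let $P^*$ be any optimal layout, with $K^*$ classes.

(i) $K^*=\Theta(n^{1/5})$ and $Z(P^*)-Z_0=\Theta(n^{-2/5})$.

(ii) $\Lambda$ is finite, and the best PAI layout has excess $(\Lambda+o(1))n^{-2/5}$.

(iii) If (A4) also holds, then $\kappa$ is finite and
$$K^*=(\kappa+o(1))\,n^{1/5},\qquad Z(P^*)=Z_0+(\Lambda+o(1))\,n^{-2/5}.$$

The proof occupies the rest of this section. We put $q=Q\ell^2/24$, so that
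$$z\lambda\sqrt{w/\ell}=8q,\qquad\Lambda=10\int_0^1q. \tag{8}$$

### 4.2 Some basic properties

Given a layout, let $E_k$ be the union of the intervals $I_i$ with $i\in C_k$. Tile $[0,1]$ again, in zone order, by intervals $J_k$ of lengths $m_k=\mu(C_k)=|E_k|$. For a PAI layout, $E_k=J_k$. Define
$$B(u,x)=\int_u^x\bigl(p_n(u)-p_n(\xi)\bigr)t'(\xi)\,d\xi\ \ge0.$$
For $y\in J_k$, put
$$m(y)=m_k,\quad\bar p(y)=\frac{D_k}{m_k},\quad S'(y)=\frac{s(C_k)}{m_k},\quad M(y)=\frac1{m_k^2}\int_{E_k}\int_{J_k}B(u,x)\,dx\,du.$$
Finally, let $S(y)=\int_0^yS'$ and
$$\lambda_n(y)=\int_y^1\bar p(x)\,\frac{t(x+S(x))-t(x)}{S(x)}\,dx.$$

**Property 6.** Every layout satisfies
$$Z(P)-Z_0=\int_0^1(M+S'\lambda_n)\,dy\ge0, \tag{9}$$
and, for $0<y\le1$,
$$\int_0^yg\le\int_0^y\bar p\lesssim y^{1-\gamma}. \tag{10}$$

**Proof:** Choose $k$ with probability $m_k$. Then choose $U$ and $Y$ independently and uniformly in $E_k$ and $J_k$. Both are uniform on $[0,1]$. With $F(x)=\int_0^xp_nt'$, we have
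$$B(u,x)=p_n(u)(t(x)-t(u))-F(x)+F(u).$$
Hence $\int M=\mathbb EB(U,Y)=\int\bar p\,t-Z_0$.

The map $y\mapsto y+S(y)$ takes $J_k$ affinely onto zone $k$, so $Z(P)=\int\bar p(y)t(y+S(y))\,dy$. Fubini's theorem gives (9).

The first inequality in (10) holds because $S\ge0$. For the second, $\int_0^y\bar p=\mathbb E[p_n(U);Y\le y]\le\int_0^yp_n$, since $p_n$ is nonincreasing. ∎

The function $B(u,x)$ does not decrease as $u$ moves away from $x$. Thus, for fixed $N$ and uniformly for $x$ in a compact subset of $(0,1)$, (A1) and (A2) give
$$\begin{aligned}B(u,x)&=\tfrac12Q(x)(u-x)^2+o(h^2)&&\text{if }|u-x|\le Nh,\\ B(u,x)&\ge\tfrac12Q(x)N^2h^2-o(h^2)&&\text{otherwise.}\end{aligned} \tag{11}$$

The next property will show that, under (A4), a class gains nothing at leading order by selecting products according to lot size.

**Property 7.** There is a continuous $\varphi:(0,\infty)\to[0,1]$, vanishing only at $1$ and equal to $1$ near $0$ and $\infty$, with the following property.

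Let $W_n>0$ be functions on $[-N,N]$ with $\int_I(W_n-1)\to0$ for each subinterval $I$. Let $F_n\subset[-N,N]$ satisfy
$$|F_n|\to m>0,\qquad\int_{F_n}W_n\to v,\qquad\int_{F_n}\xi^2d\xi\to A.$$
If $\sup W_n\le4\inf W_n$ for all large $n$, or if $v=m$, then
$$12A+m^3+8\sqrt v\ge6m+4v+m\varphi(m). \tag{12}$$

**Proof:** Put $x=v/m$ and $V=\min(9/16,\,9x^2/4)$. We first show that $x\in[\frac14,4]$ and
$$12A\ge m^3+2m(v-m)^2/V. \tag{13}$$
If $v=m$, this holds because a centered interval minimizes the second moment.

Otherwise, pass to a subsequence with $\inf W_n\to a\in[\frac14,1]$. Then $a\le x\le4a$. Let $W$ be a random variable with values in $\{a,4a\}$ and mean $1$. Its variance is
$$(1-a)(4a-1)\le\min(9/16,\,9a^2/4)\le V.$$
For any real $\theta$,
$$\int_{F_n}\bigl[3m^2+\theta(W_n-1)-12\xi^2\bigr]d\xi\le\int_{-N}^N\bigl[3m^2+\theta(W_n-1)-12\xi^2\bigr]_+d\xi.$$
The right integrand is convex in $W_n$. Up to $o(1)$, it lies below its chord over $[a,4a]$. The chord is affine in $W_n$, and $W_n\to1$ weakly. Taking limits and extending the integral to the whole line gives
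$$3m^3+\theta(v-m)-12A\le2m^3\,\mathbb E\left(1+\frac{\theta(W-1)}{3m^2}\right)_+^{3/2}\le2m^3+\frac{\theta^2V}{8m}.$$
The last step uses $(1+u)_+^{3/2}\le(1+3u/4)^2$. The choice $\theta=4m(v-m)/V$ proves (13).

Let $T=1+(x-1)^2/V$. By (13) and the arithmetic-geometric mean inequality,
$$\frac{12A+m^3+8\sqrt v-6m-4v}{m}\ge\Phi(m,x):=2Tm^2+8\sqrt{x/m}-6-4x\ge10(Tx^2)^{1/5}-6-4x.$$
Expanding,
$$\left(\frac{3+2x}5\right)^5=x^2+(x-1)^2\,\Pi(x),\qquad\Pi(x)=\frac{32x^3+304x^2+1296x+243}{3125}.$$
For $x\le\frac12$, we have $\Pi(x)\le971/3125<4/9=x^2/V$. For $\frac12\le x\le4$, we have $\Pi(x)/x^2\le3996/3125<16/9=1/V$. Hence $\Phi>0$ when $x\ne1$. Also $\Phi(m,1)$ vanishes only at $m=1$.

The function $\Phi$ is continuous and tends to infinity as $m\to0$ or $m\to\infty$, uniformly in $x\in[\frac14,4]$. Take $\varphi(m)=\min(1,\min_x\Phi(m,x))$. ∎

### 4.3 A greedy algorithm

Fix $0<\eta<1/4$ and put $\rho=(3+\nu)/5$. Let $\ell_\eta(y)$ equal $y^\rho$ on $(0,\eta)$, $\ell(y)$ on $[\eta,1-\eta]$, and $\eta$ on $(1-\eta,1]$.

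**ALGPTS($\eta$)**

Step 1. Sort the products in PAI-nonincreasing order.

Step 2. For $i=1,\dots,n$, add product $i$ to the current class, and let $y$ be the right endpoint of $I_i$. Close the class if its mean stock is at least $h\ell_\eta(y)$, or if $i=n$.

**Proposition 8.** Under (A1)–(A3), for fixed $\eta$ the resulting layout uses space $1+O(h^2)$, and
$$\limsup_n h^{-2}(Z-Z_0)\le10\int_\eta^{1-\eta}q+O(\eta^\omega+\eta^{1/2}).$$

**Proof:** Write $J_k=[y_{k-1},y_k]$. Here $\bar p$ is nonincreasing, so (10) gives $\bar p(y)\lesssim y^{-\gamma}$. Hence $\lambda_n(y)\lesssim y^{\alpha-\gamma}$. We estimate (9) in three regions.

*Classes with $y_k<\eta$.* Put $\zeta_0=h^{1/(1-\rho)}$. The closing rule gives $m_k\ge hy_k^\rho$, so $y_k\ge\zeta_0$. The last product of the class has mean stock
$$\lesssim y_k^{\nu-1}/n=hy_k^\rho(\zeta_0/y_k)^{4(1-\rho)}\le hy_k^\rho.$$
Thus $m_k\asymp hy_k^\rho=y_k(\zeta_0/y_k)^{1-\rho}$. It follows that $y_1\asymp\zeta_0$ and that $y_k\asymp y_{k-1}$ for $k\ge2$.

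For $y\in J_k$, Property 1 gives
$$S'(y)\lesssim\bigl(y_k^{\nu-1}/(nm_k)\bigr)^{1/2}\lesssim h^2y^{(2\nu-4)/5}.$$
So the reserves total $O(h^2)$, and $S'\lambda_n\lesssim h^2y^{\omega-1}$.

For $k\ge2$, $M$ is at most the product of the oscillations of $p_n$ and $t$ on $J_k$. Hence
$$\int_{J_k}M\lesssim h^2y_k^{2\rho+\alpha-1}\operatorname{osc}_{J_k}p_n.$$
The classes with $y_k\in[\zeta,2\zeta]$ have total oscillation $O(\zeta^{-\gamma})$, and so contribute $O(h^2\zeta^\omega)$. For the first class,
$$\int_{J_1}M\le D_1(t(y_1)-t(0))\lesssim\zeta_0^{1+\alpha-\gamma}=h^2\zeta_0^\omega.$$
Summing over dyadic $\zeta$, this region contributes $O(h^2\eta^\omega)$.

*Classes within $(1-\eta,1]$.* These have $m_k=(1+o(1))\eta h$, except that the last may be shorter. Their contribution to $\int M$ is $O(\eta^2h^2)$, and their reserves total $O(\eta^{1/2}h^2)+o(h^2)$.

*The remaining classes.* A class containing $\eta$ or $1-\eta$ has length $O(h)$ and reserve $O(h^3)$, and contributes $o(h^2)$. The others satisfy $m(y)=(1+o(1))h\ell(y)$ uniformly. By (11) and Property 1(ii),
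$$M=(2q+o(1))h^2,\qquad S'=\bigl(z\sqrt{w/\ell}+o(1)\bigr)h^2.$$

Altogether $S(1)=O(h^2)$. Also $\bar p\to p$ pointwise, so $\lambda_n\to\lambda$ uniformly on $[\eta,1]$ by dominated convergence. Now apply (8). ∎

### 4.4 A lower bound for all partitions

**Proposition 9.** Assume (A1)–(A3), and consider any sequence of layouts with excess $O(h^2)$.

(i) For large $n$, $Z-Z_0\gtrsim h^2$ and $K\gtrsim1/h$.

(ii) Suppose that (A4) holds or that the layouts are PAI layouts. Then $\liminf h^{-2}(Z-Z_0)\ge\Lambda$. If moreover $h^{-2}(Z-Z_0)\to\Lambda$, then $m(\cdot)/h\to\ell$ in measure.

**Proof:** Put $e_n=h^{-2}(M+S'\lambda_n)$.

*Step 1: the cost of reserve space.* We show that
$$\liminf\lambda_n(y)\ge\lambda(y)\qquad(0<y<1). \tag{14}$$
Since $\bar p,t'\gtrsim1$, the excess is $\gtrsim\int S$. As $S$ is nondecreasing, $S\to0$ uniformly on compact subsets of $(0,1)$. On such sets, the difference quotient in $\lambda_n$ tends uniformly to $t'$.

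For each $\varepsilon>0$ and large $n$, (A1) and (A2) bound $B(u,x)$ away from zero on $|u-x|\ge\varepsilon$. Since $\mathbb EB(U,Y)\to0$, we have $U-Y\to0$ in probability. For continuous $\psi$ of compact support in $(0,1)$, the bound $p_n\lesssim x^{-\gamma}$ then gives
$$\int\bar p\,\psi=\mathbb E[p_n(U)\psi(Y)]\to\int p\,\psi.$$
Taking $\psi$ to be $t'$ times a cutoff supported in $(y,1)$ proves (14).

*Step 2: the order of the class widths.* Let $y\in J_k$ range over a compact subset of $(0,1)$. A fixed fraction of $J_k$ lies in a slightly larger compact set. At least half of $E_k$ lies at distance $m_k/4$ or more from any given point. Thus (11) and Property 1(i) give
$$M(y)\gtrsim\min(m(y),Nh)^2-o(h^2),\qquad S'(y)\gtrsim h^2\sqrt{h/m(y)}, \tag{15}$$
with implied constants independent of $N$.

By (14) and (15), $m(y)\asymp h$ along any subsequence on which $e_n(y)$ is bounded, and $\liminf e_n(y)>0$. Fatou's lemma gives the first claim of (i).

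For a large fixed $N$, (15) and $\int M=O(h^2)$ force $m(y)\le Nh$ on at least half of $[\frac14,\frac34]$. Since $K=\int dy/m(y)$, the second claim follows.

*Step 3: a pointwise inequality.* Let $\chi:(0,1)\to[0,1]$ be continuous with compact support. Define the uniformly bounded prices
$$\pi_n=\chi q\,(6+4w_n/w).$$
For $y\in J_k$, let $\bar\pi_n(y)$ be the average of $\pi_n$ over $E_k$. We claim that, for each $y\in(0,1)$,
$$\liminf_n\left[e_n(y)-\bar\pi_n(y)-\chi(y)q(y)\,\varphi\!\left(\frac{m(y)}{h\ell(y)}\right)\right]\ge0. \tag{16}$$
The subtracted terms are bounded. It therefore suffices to treat subsequences on which $e_n(y)$ is bounded and $m(y)/(h\ell(y))\to\hat m\in(0,\infty)$.

Use the coordinate $\xi=(u-c_n)/(h\ell(y))$, where $c_n$ is the midpoint of $J_k$. Put $W_n=w_n/w(y)$, and let $F_n$ be the part of $E_k$ with $|\xi|\le N$. Along a diagonal subsequence, the three limits in Property 7 exist for every integer $N$. Call them $m_N,v_N,A_N$. For PAI layouts $F_n$ is an interval, so $v_N=m_N$ by (A3).

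The second line of (11) and the boundedness of $e_n(y)$ give $\hat m-m_N=O(N^{-2})$. The first line gives
$$\liminf h^{-2}M(y)\ge q(y)\,(12A_N+m_N\hat m^2)/\hat m.$$

The products of $C_k$ that meet the window have lots of size $O(1/n)$. Their total variance is $(v_N+o(1))\,w(y)\ell(y)h/n$. By Property 1(i) and (ii), together with (14) and (8),
$$\liminf h^{-2}S'(y)\lambda_n(y)\ge8q(y)\sqrt{v_N}/\hat m.$$
Also,
$$\limsup\bar\pi_n(y)\le\chi(y)q(y)(6m_N+4v_N)/\hat m+O(N^{-2}).$$
Use $\hat m\ge m_N$, apply (12), and let $N\to\infty$. This proves (16).

*Step 4: integration.* Whatever the partition, $\int\bar\pi_n=\int\pi_n\to10\int\chi q$. Fatou's lemma applied to (16) gives
$$\liminf_n\left[h^{-2}(Z-Z_0)-\int\chi q\,\varphi\!\left(\frac{m}{h\ell}\right)\right]\ge10\int\chi q.$$
Letting $\chi\uparrow1$ gives the lower bound $\Lambda$.

If $h^{-2}(Z-Z_0)\to\Lambda$, then $\limsup\int\chi q\,\varphi(m/(h\ell))\le10\int(1-\chi)q$, which can be made arbitrarily small. Since $q>0$, it follows that $\varphi(m/(h\ell))\to0$ in measure. Hence $m/h\to\ell$ in measure. ∎

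### 4.5 Counting the classes

Very small classes cost almost nothing, so the excess alone does not determine $K^*$. We control them by merging.

**Property 10.** Under (A1)–(A3), $K^*\lesssim1/h$. Moreover, for every $\varepsilon>0$ there is $\varepsilon'>0$ such that, for large $n$, any family of classes of $P^*$ with total mean stock at most $\varepsilon'$ has at most $\varepsilon/h$ members.

**Proof:** We may take $P^*$ sorted. By (A3), $R_k\gtrsim1/n$ and $\sigma(C_k)\gtrsim(R_k/n)^{1/2}$. By Property 1(iii), Property 2 applies with $b$ equal to a small constant times $(\underline R_k/n)^{1/2}$. Since $t',g_k\gtrsim1$, the last integral in (2) is
$$\gtrsim\int_{x_{k+1}-b}^{x_{k+1}}G(x)\,dx\gtrsim b\,(x_K-x_{k+1}).$$
Optimality therefore implies
$$x_K-x_{k+1}\lesssim(g_k-g_{k+1})\bigl(t(x_{k+1})-t(x_{k-1})\bigr)\sqrt{nR_k}.$$

Let $\mathcal I$ be any set of indices with $[x_{k-1},x_{k+1}]\subset[y,y']$, where $0<y<y'<x_K$. By (10) and monotonicity, $g(y)\lesssim y^{-\gamma}$. Raise the last display to the power $2/5$, sum over $\mathcal I$, and apply Hölder's inequality:
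$$h|\mathcal I|\lesssim\left(\frac{y^{-\gamma}(t(y')-t(y))}{x_K-y'}\right)^{2/5}\Bigl(\sum_{k\in\mathcal I}R_k\Bigr)^{1/5}. \tag{17}$$

Recall that $1\le x_K\le2$, and let $\zeta\le1/4$.

- On $[\zeta,2\zeta]$, the right side of (17) is $O(\zeta^{(2/5)(\alpha-\gamma+1/2)})$. The exponent is positive, because $\alpha-\gamma+\frac12\ge\omega$.
- On $[x_K-2\zeta,\,x_K-\zeta]$, it is $O(\zeta^{1/5})$.

Since $R_k\gtrsim1/n$, only $O(\log n)$ dyadic scales are needed. Each dyadic endpoint is interior to at most two intervals $[x_{k-1},x_{k+1}]$. Thus, for small fixed $\eta$ and large $n$, all but $\varepsilon/(2h)$ indices satisfy $[x_{k-1},x_{k+1}]\subset[\eta,x_K-\eta]$. Apply (17) to this interval, using $R_k\le2m_k$. Both claims follow. ∎

**Proof of Theorem 5:** By Proposition 8, both $P^*$ and the best PAI layout have excess $O(h^2)$. Proposition 9(i) and Property 10 give (i).

Proposition 9(ii), applied to PAI layouts, shows that $\Lambda$ is finite and gives the lower bound in (ii). Proposition 8 with $\eta\to0$ gives the upper bound.

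Under (A4), the same two bounds apply to $P^*$. Hence its excess is $(\Lambda+o(1))h^2$, and $h/m(\cdot)\to1/\ell$ in measure. The classes with $m_k<h/N$ have total mean stock at most $K^*h/N\lesssim1/N$. By Property 10,
$$\limsup_n\int_{\{h/m>N\}}\frac hm\,dy=\limsup_n\ h\cdot\#\{k:m_k<h/N\}\longrightarrow0\qquad(N\to\infty).$$
The functions $h/m$ are thus uniformly integrable, and $hK^*=\int h/m\to\kappa<\infty$. ∎

## 5. Counterexample

Theorem 5 might suggest that the PAI ordering always attains the optimal excess in large systems. This is false. When lot sizes differ widely, it pays to pool the large lots over a wider range of PAI values than the small lots.

**Proposition 11.** For every constant $A$, there is a sequence of instances satisfying (A1)–(A3), with linear travel time, in which every PAI layout has more than $A$ times the optimal excess for all large $n$.

**Proof:** Fix an integer $j\ge2$, and let $n$ run through the multiples of $j^5+1$. Let the lots repeat periodically, with one large lot followed by $j^5$ small lots. A large lot is $j^3$ times a small lot. Take $t(x)=x$, $p(x)=\frac32-x$ and $d_i=\int_{I_i}p$. Then (A1)–(A3) hold.

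Below, implied constants are independent of $j$, and $n$ is large in terms of $j$. The large lots hold a fraction $1/(1+j^2)$ of the stock. We have $w_n\asymp1$ on small lots and $w_n\asymp j^3$ on large lots, so $w\asymp j$. By Theorem 5(ii), every PAI layout has excess $\gtrsim j^{2/5}h^2$.

Now cut $[0,1]$ into $\lceil1/(jh)\rceil$ equal windows, and cut each window into $j$ equal cells. Locate each product by the left endpoint of its interval. In each window, form one class from all the large lots, followed by one class from the small lots of each cell.

For the small-lot classes, $|U-Y|\lesssim h$. For the large-lot classes, $|U-Y|\lesssim jh$, on total mass at most $j^{-2}$. Since $B(u,x)=\frac12(u-x)^2+o(h^2)$ uniformly, $\int M\lesssim h^2$.

There are $O(1/h)$ small-lot classes, each with reserve $O(h^3)$. There are $O(1/(jh))$ large-lot classes, each with reserve $O(jh^3)$. Thus $S(1)\lesssim h^2$. As $\lambda_n\le1$, (9) bounds the excess by $O(h^2)$. Take $j$ large. ∎

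## 6. Performance Bound and an Example

### 6.1 Performance ratio bound

**Proposition 12.** Let $P^\eta$ be the output of ALGPTS($\eta$), which takes $O(n\log n)$ operations and $n$ evaluations of $\ell_\eta$.

(i) Under (A1)–(A3), for fixed $\eta$, the space of $P^\eta$ is at most $1+O(n^{-2/5})$ times that of randomized storage. Its travel time is at most $1+O(n^{-2/5})$ times that of any layout, including the fully dedicated one.

(ii) Under (A1)–(A4),
$$\limsup_n\frac{Z(P^\eta)-Z_0}{Z(P^*)-Z_0}\le1+O(\eta^\omega+\eta^{1/2}).$$

**Proof:** Randomized storage needs space at least $1$, and every layout has $Z\ge Z_0\gtrsim1$. Apply Proposition 8 for (i), and also Theorem 5(iii) for (ii). ∎

Part (i) is a precise form of the claim of Tompkins and White that both benefits can be obtained together.

### 6.2 An example

Consider the model of Hausman et al. (1976). The rack is square in time, so $t(x)=\sqrt x$. Demand follows the ABC curve $d_i=(i/n)^\vartheta-((i-1)/n)^\vartheta$, and lots are economic order quantities, $r_i\propto\sqrt{d_i}$.

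Put $\gamma_0=(1-\vartheta)/(1+\vartheta)$. Comparing sums with integrals gives $1\lesssim p_n,w_n\lesssim x^{-\gamma_0}$ and
$$p(x)=(1-\gamma_0)x^{-\gamma_0},\qquad w(x)=\frac{x^{-\gamma_0}}{3(1+\gamma_0)},$$
with errors $O(n^{-1/2})$ on compact sets.

Take $\alpha=1/2$. If $\gamma_0>1/2$, take $(\gamma,\nu)=(\gamma_0,1-\gamma_0)$, and otherwise take $(3/5,1/2)$. Then (A1)–(A4) hold for $3/25<\vartheta<1$. This range includes the 20/80 curve, for which $\vartheta\approx0.139$.

For $\vartheta=1/3$, where 20% of the products carry about 58% of the demand,
$$\ell(x)=2^{3/5}z^{2/5}x^{7/10}(\ln(1/x))^{2/5},\qquad\kappa=(5/3)^{3/5}\,\Gamma(3/5)\,z^{-2/5}.$$
With $\delta=0.01$, this gives $K^*\sim1.44\,n^{1/5}$. Table 2 evaluates this leading term. Its entries are not exact optima for finite $n$.

**Table 2.** Leading term of the optimal number of classes

| $n$ | 40 | 100 | 500 | 10,000 | 100,000 |
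|---|---|---|---|---|---|
| $\kappa n^{1/5}$ | 3.0 | 3.6 | 5.0 | 9.1 | 14.4 |

## 7. Conclusion

In this paper, we replaced the constant-space assumption by service-level sizing of independent uniform stocks. For polynomially bounded integer data, $n^{1/5}$ classes suffice up to a logarithmic factor, and the exponent cannot be lowered. For regular systems this is the exact order. With locally comparable lots, we also obtained the constant and showed that the PAI ordering asymptotically attains the optimal excess. The slow growth of a fifth root helps explain why a fixed recommendation such as three to five classes works over a wide range of systems.

Several questions remain. We have not determined the constants when (A4) fails, or the largest factor that can replace four in (A4). A charge for overflow is outside our model, as is deliberate staggering of replenishments to reduce the maximum aggregate inventory position.

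## Reference

Bobkov, S. G. (2010), Convex bodies and norms associated to convex measures, *Probability Theory and Related Fields*, 147, 303–332.

Eppen, G. D. (1979), Effects of centralization on expected costs in a multi-location newsboy problem, *Management Science*, 25(5), 498–501.

Gray, R. M. and Neuhoff, D. L. (1998), Quantization, *IEEE Transactions on Information Theory*, 44(6), 2325–2383.

Guo, X., Yu, Y. and de Koster, R. B. M. (2016), Impact of required storage space on storage policy performance in a unit-load warehouse, *International Journal of Production Research*, 54(8), 2405–2418.

Hausman, W. H., Schwarz, L. B. and Graves, S. C. (1976), Optimal storage assignment in automatic warehousing systems, *Management Science*, 22(6), 629–638.

Lee, M.-K. and Elsayed, E. A. (2005), Optimization of warehouse storage capacity under a dedicated storage policy, *International Journal of Production Research*, 43(9), 1785–1805.

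Lovász, L. and Vempala, S. (2007), The geometry of logconcave functions and sampling algorithms, *Random Structures and Algorithms*, 30(3), 307–358.

Meyer, M. and Reisner, S. (1991), A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces, *Geometriae Dedicata*, 37, 327–337.

Muppani, V. R. and Adil, G. K. (2006), Formation of storage classes in the presence of space cost for warehouse planning, *International Journal of Services Operations and Informatics*, 1(3).

Rosenblatt, M. J. and Eynan, A. (1989), Deriving the optimal boundaries for class-based automatic storage/retrieval systems, *Management Science*, 35(12), 1519–1524.

Shao, R. (2016), Generalized coarse matching, *Games and Economic Behavior*, 100, 142–148.

Tompkins, J. A. and White, J. A. (1984), *Facilities Planning*, Wiley, New York.

Wilson, R. (1989), Efficient and competitive rationing, *Econometrica*, 57(1), 1–40.

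Yang, M. (2003), Analysis and optimization of a 2-class-based dedicated storage system, *Journal of the Korean Institute of Industrial Engineers*, 29(3), 222–229.

Yang, M. and Kim, S. (2004), Optimization of a 3-class-based dedicated linear storage system, *Journal of the Korean Institute of Industrial Engineers*, 30(3), 190–196.

Yu, Y., de Koster, R. B. M. and Guo, X. (2015), Class-based storage with a finite number of items: Using more classes is not always better, *Production and Operations Management*, 24(8), 1235–1247.
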